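# The Limits of CryoGAN: Exact Wasserstein Matching in White Noise Needs Superexponentially Many Images

Claude

*Autonomous unpublished manuscript*

We determine how many images are needed by the estimator that underlies CryoGAN, the volume whose simulated measurements are closest to the data in Wasserstein-1 distance. We consider $N$ images of $M$ pixels, with $M\to\infty$ and $N\ge M/2$. The noise is white and Gaussian with a fixed level, the clean images have a summable Fourier envelope, and the discriminator ranges over all 1-Lipschitz functions. If the clean images are not all identical and the candidate volumes may be scaled down, the estimator recovers the distribution of clean images if and only if $N^{1/M}\to\infty$. Below this threshold we compute the limit of the loss. It is an entropic transport cost with an explicit temperature, although the loss contains no regularization. With uniform poses and a sufficiently high temperature, every global minimizer over a class closed under spherical averaging becomes spherically symmetric. This happens for subexponential $N$ at any noise level, and for exponential $N$ in strong noise. The results concern the exact loss and not the training of a particular network.

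CryoGAN [1] reconstructs a molecule from single-particle cryo-EM images without estimating their poses. A physics simulator turns a candidate volume into noisy images, and a discriminator compares them with the data. The method is derived from the minimization of a Wasserstein distance [2], in which the discriminator stands for an arbitrary 1-Lipschitz function.

The guarantee given in [1] concerns the exact distribution of the measurements, that is, infinitely many images. Its authors also expect gains from larger discriminators and datasets. We ask what a finite dataset yields at the end of that road, when the discriminator is unrestricted, the simulator is exact, and the optimization is global.

Empirical Wasserstein distances are known to converge slowly in high dimension. This alone does not answer the question, because a large error in a loss is harmless if it is the same for every volume. For at most exponentially many images, the loss is of order $\sqrt M$, whereas its dependence on the volume is of order $1/\sqrt M$. We compute this small term exactly and show that it selects the wrong volume. The closest earlier lower bounds [3, 4] treat the fitting of a Gaussian distribution with a quadratic cost (see *Online Methods – Related Works*).

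## RESULTS

All results are for the model of the *Online Methods*, with noise level $\sigma$, $N\ge M/2$, and $(\log N)/M\to\alpha\in[0,\infty]$. Formal statements and proofs are in the *Supplementary Materials*.

### The Sample-Size Threshold

If $\alpha=\infty$, the reconstruction recovers the distribution of clean images. If $\alpha<\infty$, it stays a fixed distance from that distribution with probability tending to one (Theorem 1). The second statement holds at every noise level. It applies to every molecule whose clean images are not all identical, provided that its scaled-down copies are admissible. Thus even $1000^M$ images are insufficient.

The failure is due to the loss and not to a lack of information. By the first statement, the same data give a consistent reconstruction once they are cropped to a growing number $o(\log N)$ of Fourier coefficients.

### The Entropic Limit of the Loss

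For $\alpha<\infty$, the centered and rescaled loss converges to an entropic optimal-transport cost with temperature

$$\varepsilon=\sigma^2\,\frac{e^{-2\alpha}}{\sqrt{1-e^{-2\alpha}}}\in(0,\infty].\tag{1}$$

The convergence is uniform over all distributions of clean images that obey the Fourier envelope (Theorem 3). It therefore also covers simulators that learn the pose distribution or model heterogeneous molecules.

The temperature arises because a simulated image is preferentially matched to a data image whose noise happens to resemble its own. Requiring the poses to agree leaves fewer candidates, and the price of this restriction is a relative entropy.

### Collapse to a Spherical Volume

Suppose that the poses are uniform and independent of the other imaging parameters, that spherical averages of admissible volumes are admissible, and that the true clean images lie in a ball of radius $r$. If $r^2<3\varepsilon/4$, the nonspherical part of the reconstruction tends to zero, as measured through the forward operator (Theorem 2). The condition holds whenever $\log N=o(M)$, and whenever

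$$N\le\left(\frac{\sigma^2}{2r^2}\right)^{M/2}.$$

## DISCUSSION

In this model, CryoGAN cannot be made statistically efficient by computing the Wasserstein distance more faithfully. With $N$ images, the exact loss is consistent only on $o(\log N)$ coefficients. Consistency on larger images requires some departure from that loss, such as a restriction of the discriminator.

These findings do not conflict with the experiments of [1], which use a finite network, a gradient penalty, and a finite collection of noise patches. For the sizes used there ($M=180^2$ and $N=20{,}500$ per half-dataset), formula (1) gives $\varepsilon\approx40\sigma^2$. This number is only an illustration, since our theorems are asymptotic, and we do not claim that those datasets satisfy the collapse condition.

### Roadmap for Future Work

Three questions remain open: the best constant in the collapse condition, the dependence of the sample size on $\sigma$ at fixed $M$, and the limit of the loss when the simulated noise comes from a finite set of patches.

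## ONLINE METHODS

### Image Formation Model

We expand images in a real orthonormal Fourier basis, ordered by frequency. A volume $x$ has the clean image $H_\varphi x\in\ell^2$, where the random parameter $\varphi$ collects the pose, the shift, and the contrast transfer function (CTF). An $M$-pixel measurement is

$$y=\big((H_\varphi x)_j+\sigma z_j\big)_{j\le M},\tag{2}$$

where the $z_j$ are independent standard normal variables, independent of $\varphi$. Increasing $M$ refines the pixel grid for the same specimen and noise spectrum.

Let $\mathcal X$ be the class of admissible volumes. We assume throughout that

1. $x_{\rm true}\in\mathcal X$, and the simulator uses the true law of $\varphi$ and the true, fixed $\sigma>0$;
2. $|(H_\varphi x)_j|\le a_j$ for all $\varphi$ and all $x\in\mathcal X$, where $R=\sum_ja_j<\infty$;
3. $M\to\infty$, $N\ge M/2$, and $(\log N)/M\to\alpha\in[0,\infty]$.

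Assumption 2 holds for volumes of bounded $L^1$ norm when the CTF has, for example, a Gaussian envelope.

We write $\|x\|_H^2=\mathbb E|H_\varphi x|^2$, and $\bar x$ for the average of $x$ over all rotations.

### Mathematical Framework

Let $\mathcal P$ be the set of laws on the compact set $\{s\in\ell^2:|s_j|\le a_j\text{ for all }j\}$. Let $Q_x\in\mathcal P$ be the law of $H_\varphi x$, and put $Q_*=Q_{x_{\rm true}}$. The distance

$$d(Q,Q')=\inf_{S\sim Q,\ S'\sim Q'}\ \sum_j\big(\mathbb E|S_j-S'_j|^2\big)^{1/2}$$

metrizes weak convergence, so $(\mathcal P,d)$ is compact. Since $d(Q_x,Q_{x'})\le\sum_j\min(2a_j,\|x-x'\|_H)$, a lower bound on $d$ also separates the volumes.

For $S\sim Q$, let $\mu_Q^k$ be the law of $(S_j+\sigma z_j)_{j\le k}$, and put $\mu_*^k=\mu_{Q_*}^k$. The data $y_1,\dots,y_N$ are independent with law $\mu_*^M$. With their empirical distribution, the loss of [1, Eqs. (7)–(8)] is

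$$W(Q)=W_1\Big(\mu_Q^M,\frac1N\sum_i\delta_{y_i}\Big)=\sup_{\|f\|_L\le1}\Big(\frac1N\sum_if(y_i)-\int f\,d\mu_Q^M\Big).$$

A *reconstruction* is any measurable choice of $\hat x\in\mathcal X$ with $W(Q_{\hat x})\le\inf_{x\in\mathcal X}W(Q_x)+o(M^{-1/2})$.

The entropic cost is the following minimum over couplings $\pi$ of $\mu$ and $\nu$:

$$\mathrm{OT}_\varepsilon(\mu,\nu)=\min_\pi\int\tfrac12|u-v|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu).$$

For $\varepsilon=\infty$, it is the cost of the independent coupling. We set

$$J^k(Q)=\mathrm{OT}_\varepsilon(\mu_Q^k,\mu_*^k)-\mathrm{OT}_\varepsilon(\mu_{\delta_0}^k,\mu_*^k),$$

where $\delta_0$ corresponds to the zero volume.

### Related Works

**Minimum-Wasserstein Estimation.** In fixed dimension, these estimators are consistent under mild conditions [5]. Poor generalization in high dimension was pointed out in [6]. Feizi et al. [3] and Zhu et al. [4] showed that exponentially many samples are needed even to fit a Gaussian distribution with a linear generator and the $W_2$ loss. There, the generator controls the covariance of the whole distribution. Here, the noise is known and only a bounded signal is unknown. We treat the $W_1$ loss and non-Gaussian signals, and we obtain the exact threshold and the entire limiting loss. Stanczuk et al. [7] relate false minima of the batch $W_1$ loss to clustering and observe them experimentally. Recent estimates of empirical transport costs, such as [8], concern the leading order in fixed dimension.

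**Transport and Information.** The leading order of transport to a random codebook is described by information-constrained transport [9, 10]. The dependence on the volume is invisible at that order. The link between Gumbel variables and entropic matching is classical in economics [11]. Our transport plan uses the exponential race of [12], and its second-moment analysis is in the spirit of work on Voronoi cells [13].

**Entropic Losses.** An entropic penalty that is added deliberately deconvolves the data [14] and soft-thresholds Gaussian covariances [15]. Lemma 4 adapts the covariance argument of Chewi and Pooladian [16] to targets that need not be log-concave.

## SUPPLEMENTARY MATERIALS

### Theoretical Limits on Recovery

Assumptions 1–3 are in force, and $\varepsilon$ is given by (1).

**Theorem 1.** *Let $\hat x$ be a reconstruction.*

*(i) If $\alpha=\infty$, then $d(Q_{\hat x},Q_*)\to0$ in probability.*

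*(ii) Suppose that $\alpha<\infty$, that $Q_*$ is not a point mass, and that $tx_{\rm true}\in\mathcal X$ for $t\in[0,1]$. Then $\mathbb P(d(Q_{\hat x},Q_*)\ge\eta)\to1$ for some $\eta>0$.*

**Theorem 2.** *Let $\alpha<\infty$. Suppose that the pose is uniform and independent of the shift and CTF, that $\bar x\in\mathcal X$ for all $x\in\mathcal X$, and that $Q_*$ is supported in a ball of radius $r$ with $r^2<3\varepsilon/4$. Then every reconstruction satisfies $\|\hat x-\bar{\hat x}\|_H\to0$ in probability.*

**Theorem 3.** *Let $\alpha<\infty$, $\rho=\sqrt{1-e^{-2\alpha}}$, and $D=\sigma\sqrt{2M(1-\rho)}$. Then $J^k$ converges uniformly on $\mathcal P$ to a continuous function $J$, and*

$$\mathbb E\sup_{Q\in\mathcal P}\big|D\,(W(Q)-W(\delta_0))-J(Q)\big|\to0.$$

We first deduce Theorems 2 and 1(ii) from Theorem 3. We then prove Theorems 3 and 1(i) from two propositions, which are established last.

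By rescaling, we take $\sigma=1$. The letters $c,C$ denote positive constants that do not depend on $M$. Optimal plans are chosen measurably in the data [19, Corollary 5.22]. We use three standard facts.

- **(F1)** [17] Let $\Gamma\ge0$ belong to $L^1(\lambda'\otimes\lambda)$. Then $\int\Gamma\,d\pi+\mathrm{KL}(\pi|\lambda'\otimes\lambda)$ has a unique minimizer among couplings of $\lambda'$ and $\lambda$. Its density is $e^{g'(\ell')+g(\ell)-\Gamma(\ell',\ell)}$ with integrable $g',g$, and the minimum is $\int g'd\lambda'+\int g\,d\lambda$.
- **(F2)** (Brascamp–Lieb and Cramér–Rao; see [16]) Let $e^{-\Phi}$ be a smooth density with finite covariance, and let $b>0$. The covariance is $\preceq I/b$ if $\nabla^2\Phi\succeq bI$, and $\succeq I/b$ if $\nabla^2\Phi\preceq bI$.
- **(F3)** [18] Let $T(t)$ be the probability that a coordinate of a uniform point of $\mathbb S^{n-1}$ exceeds $t$. For $\sqrt{2/n}\le t<1$, we have $T(t)\asymp(1-t^2)^{(n-1)/2}/(t\sqrt n)$, with absolute constants.

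### Minimizers of the Limiting Loss

In this section, no constant depends on $k$. For $\varepsilon=\infty$, direct computation gives

$$J(Q)=\tfrac12\mathbb E|S|^2-\langle\mathbb ES,\mathbb ES_*\rangle,\qquad S\sim Q,\ S_*\sim Q_*.\tag{3}$$

For $\varepsilon<\infty$, let $(U,V)$ be the optimal coupling of $\mu=\mu_Q^k$ and $\nu=\mu_*^k$. By (F1), its density is $e^{(\langle u,v\rangle-F(u)-G(v))/\varepsilon}\mu(u)\nu(v)$, where

$$F(u)=\varepsilon\log\int e^{(\langle u,v\rangle-G(v))/\varepsilon}\,d\nu(v),\tag{4}$$

and symmetrically for $G$. These log-Laplace transforms are convex and finite almost everywhere, hence finite and smooth everywhere. Their Hessians are $\nabla^2F=\mathrm{Cov}(V|u)/\varepsilon$ and $\nabla^2G=\mathrm{Cov}(U|v)/\varepsilon$.

**Lemma 4.** *Let $Q_*$ be supported in a ball of radius $r$, and let $L=\sup_u\|\nabla^2F(u)\|$. Then $L\le(1+r^2)/\varepsilon$. If $r^2<3\varepsilon/4$, then $L\le L_0<1$, where $L_0$ depends only on $r$ and $\varepsilon$.*

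*Proof.* Suppose that $\nabla^2G\succeq\varepsilon bI$ with $b\ge0$, and put $\upsilon=1/(1+b)$. The law of $V$ given $u$ is a mixture, over $s$ in a ball of radius $r$, of the densities proportional to

$$\exp\big((\langle u,v\rangle-G(v))/\varepsilon-|v-s|^2/2\big).$$

By (F2), each has covariance at most $\upsilon I$. That covariance is the Jacobian of the mean with respect to $s$, so the means lie in a ball of radius $\upsilon r$. Therefore

$$\varepsilon L\le\upsilon+r^2\upsilon^2.\tag{5}$$

Taking $b=0$ gives the first claim.

Every mixture of unit Gaussians satisfies $-\nabla^2\log\mu\preceq I$. Hence (F2) gives $\mathrm{Cov}(U|v)\succeq(1+L/\varepsilon)^{-1}I$. With $p=L+\varepsilon$, we may thus take $b=1/(\varepsilon p)$, for which

$$\upsilon=\frac{\varepsilon p}{1+\varepsilon p},\qquad L-\frac\upsilon\varepsilon=\upsilon\Big(L-\frac1p\Big).$$

If $L\ge1$, then $\varepsilon\le p-1$. Since $p^2-p+1\ge3p^2/4$, it follows that

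$$\upsilon\le\frac{p(p-1)}{p^2-p+1}\le\frac43\Big(1-\frac1p\Big).$$

Then $L-\upsilon/\varepsilon\ge3\upsilon^2/4>r^2\upsilon^2/\varepsilon$, contrary to (5). The values $L\ge0$ that satisfy (5) therefore form a compact subset of $[0,1)$ that depends only on $r$ and $\varepsilon$. ∎

*Proof of Theorem 2.* Fix $x\in\mathcal X$. The image $H_\varphi\bar x$ is the conditional expectation of $H_\varphi x$ given the shift and CTF. We claim that

$$J(Q_x)-J(Q_{\bar x})\ge c\,\|x-\bar x\|_H^2.\tag{6}$$

For $\varepsilon=\infty$, this follows from (3) with $c=1/2$.

Otherwise, take $F,G$ for $Q=Q_{\bar x}$ and put $f(u)=|u|^2/2-F(u)$. By (4) and the nonnegativity of relative entropy,

$$\mathrm{OT}_\varepsilon(\mu',\nu)\ge\int f\,d\mu'+\int\big(|v|^2/2-G(v)\big)\,d\nu$$

for $\mu'=\mu^k_{Q_x}$, and equality holds for $\mu'=\mu$. By Lemma 4, $f$ is $(1-L_0)$-strongly convex. The conditional Jensen inequality gives

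$$J^k(Q_x)-J^k(Q_{\bar x})\ge\frac{1-L_0}2\sum_{j\le k}\mathbb E\,(H_\varphi(x-\bar x))_j^2.$$

Letting $k\to\infty$ proves (6). By Theorem 3, the left side of (6) at $x=\hat x$ is at most $o_{\mathbb P}(1)$. ∎

*Proof of Theorem 1(ii).* We show that

$$J(Q_{tx_{\rm true}})-J(Q_*)\le-c(1-t)+\tfrac12R^2(1-t)^2.\tag{7}$$

The right side is negative for $t$ close to 1. The continuity of $J$ and Theorem 3 then exclude a neighborhood of $Q_*$. For $\varepsilon=\infty$, (7) follows from (3) with $c=\mathbb E|S_*-\mathbb ES_*|^2$.

For $\varepsilon<\infty$, take $Q=Q_*$. The coupling $(U,V)$ is symmetric by uniqueness. Write $U=S+Z$ as signal plus noise, with $(S,Z)$ conditionally independent of $V$ given $U$. Replacing $U$ by $tS+Z$ does not increase its mutual information with $V$. Hence (7) holds for $J^k$, with $c$ replaced by

$$c_k=\mathbb E\langle S,U-V\rangle=\tfrac12\mathbb E\langle m(U)-m(V),U-V\rangle,\qquad m(u)=\mathbb E[S|U=u].$$

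The map $m$ is the gradient of a convex function with Hessian $\mathrm{Cov}(S|u)\preceq R^2I$. Consequently,

$$c_k\ge\mathbb E|m(U)-m(V)|^2/(2R^2).$$

It remains to bound this below uniformly in $k$. Fix $j$ with $\mathrm{Var}\,S_j>0$, let $k\ge j$, and write the density of $(U,V)$ as $e^{-\Phi}$. Lemma 4 gives $|\partial_{u_j}^2\Phi|\le C$. As a function of $u$, $\Phi$ is strongly convex up to a Lipschitz term, so we may integrate by parts. This gives $\mathbb E(\partial_{u_j}\Phi)^2=\mathbb E\,\partial_{u_j}^2\Phi\le C$ and

$$\mathbb E\,\mathrm{Var}(S_j|U)=\mathbb E\,\partial_jm_j(U)=\mathbb E\big[(m_j(U)-m_j(V))\,\partial_{u_j}\Phi\big]\le C\sqrt{c_k}.$$

On the other hand, with $\gamma_s$ the unit Gaussian density centered at the first $k$ coordinates of $s$,

$$\mathbb E\,\mathrm{Var}(S_j|U)=\frac12\iint(s_j-s_j')^2\Big(\int\frac{\gamma_s\gamma_{s'}}{\mu}\Big)dQ_*(s)\,dQ_*(s').$$

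By Cauchy–Schwarz, the inner integral is at least $(\int\sqrt{\gamma_s\gamma_{s'}})^2\ge e^{-R^2}$. Thus $C\sqrt{c_k}\ge e^{-R^2}\mathrm{Var}\,S_j$, which proves (7). ∎

### Notations and Preliminaries

Put $h=N^{-1/M}$. For $\alpha=\infty$, we define $D=\max(1,h\sqrt M)$ and assume $N\le M^M$. This restriction is removed at the end of the proof of Theorem 1(i). In all cases, $D\asymp\max(1,h\sqrt M)$.

Let $W^k$ be the loss obtained by setting the coordinates $j>k$ of all clean images, simulated and observed, to zero. The noise is kept in all $M$ coordinates. Put $\eta_k=\sum_{j>k}a_j$.

**Lemma 5.** *There are random variables $K_M$ with $\sup_M\mathbb EK_M<\infty$ such that, uniformly in $Q,Q'$, and $k$,*

$$D|W(Q)-W(Q')|\le K_M\,d(Q,Q')+o(1),\qquad D|W(Q)-W^k(Q)|\le K_M\eta_k+o(1).$$

*Proof.* If $h\sqrt M\le1$, use the triangle inequality. Otherwise, condition on the data. Let $(Y,y_I)$ be a transport plan, where $Y$ is the simulated image, and put $v=Y-y_I$.

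The density of $Y$ is at most $(2\pi)^{-M/2}$, and a ball of radius $t\sqrt M$ has volume at most $(2\pi et^2)^{M/2}$. A union bound over the data gives $\mathbb P(|v|<cD)\le e^{-M}$. For $|\Delta|\le2R$, concavity of the square root gives

$$D(|v+\Delta|-|v|)\le\frac D{|v|}\Big(\langle v,\Delta\rangle+\frac{|\Delta|^2}2\Big)1_{|v|\ge cD}+2RD\,1_{|v|<cD}.\tag{8}$$

Start from an optimal plan and change the clean images, keeping the noise and the index $I$. Let $\Delta$ be the resulting change in $v$. We have $\|v_j\|_{L^2}\le2R+1+\zeta_j$, where $\zeta_j$ is the root mean square of the $j$th noise coordinate of the data. The mean of (8) is therefore at most

$$C\big(1+\max_j\zeta_j\big)\sum_j\|\Delta_j\|_{L^2}+2RDe^{-M}.$$

Gaussian concentration gives $\mathbb E\max_j\zeta_j\le1+\sqrt{2\log M/N}$. Applying the bound in both directions proves the lemma. ∎

**Polar decomposition.** Fix $k$ and $Q$, work with the truncated images, and put $n=M-k$. Write an image as $(b,\chi\theta)$. Here $b=s+z\in\mathbb R^k$, the variable $\chi$ has the chi distribution with $n$ degrees of freedom, and $\theta$ is uniform on $\mathbb S^{n-1}$.

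Represent $\chi$ as an increasing function of a standard normal variable $\tau$. Then $\chi-\sqrt n\to\tau/\sqrt2$, with bounded moments. We call $\ell=(s,z,\tau)$ the *label*. It is independent of $\theta$. Its law is $\lambda'$ for the simulated image and $\lambda$ for the data, and neither law depends on $M$.

Primes refer to the simulated image. With $t_i=\langle\theta',\theta_i\rangle$ and $\beta_i=\sqrt{(1-t_i)/2}$,

$$|Y-y_i|^2=A_i^2+B_i,\qquad A_i=(\chi'+\chi_i)\beta_i,\qquad B_i=|b'-b_i|^2+\tfrac{1+t_i}2(\chi'-\chi_i)^2.\tag{9}$$

**Extreme alignments.** The $t_i$ are independent, with density $f_n(t)=c_n(1-t^2)^{(n-3)/2}$ and $c_n\asymp\sqrt n$. Define $t_*\in(0,1)$ and $\kappa,\beta,\omega,\xi_i$ by

$$Nf_n(t_*)=\kappa=\frac{(n-3)t_*}{1-t_*^2},\qquad\beta=\sqrt{\frac{1-t_*}2},\qquad\omega=\frac{\sqrt n}{2\beta\kappa},\qquad\xi_i=\kappa(t_i-t_*).$$

The first equation says that $(1-t_*^2)^{(n-1)/2}\asymp t_*\sqrt n/N$. Hence $nt_*^2\to\infty$, and

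- if $\alpha<\infty$, then $t_*\to\rho$, $n/\kappa\to\varepsilon$, $D\omega\to\varepsilon$, and $\omega\asymp(\log N)^{-1/2}$;
- if $\alpha=\infty$, then $1-t_*^2\sim h^2$, $2\beta\sim h$, $\omega\sim h/\sqrt M$, and $D\omega\to0$.

In both cases, $\kappa\le CN$ and $\omega\ge c\Lambda^{-2}$, where $\Lambda=\min(\log N,M)$.

Let $\psi$ be $N$ times the density of $\xi_i$. The function $\log\psi$ is concave, with value $0$ and slope $-1$ at the origin. Its second derivative is $O(1/(nt_*^2))$ on bounded sets. Therefore

$$\psi(\xi)\le e^{-\xi}\qquad\text{and}\qquad\psi(\xi)\to e^{-\xi}.\tag{10}$$

For any random index $I$, consider the event $\mathcal A=\{\chi'\ge\sqrt n/2,\ t_I\le(1+t_*)/2\}$. By (10), it fails with probability at most $Ce^{-c\sqrt n}$. On $\mathcal A$, we have $A_I\ge\beta\sqrt n/3$.

The normalized cost is

$$\Xi_i=\frac{|Y-y_i|-\beta(\chi'+\chi_i)}\omega=-\xi_i\,\frac{\chi'+\chi_i}{\sqrt n}\,\frac\beta{\beta+\beta_i}+\frac{B_i}{\omega\big(A_i+\sqrt{A_i^2+B_i}\big)}.\tag{11}$$

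Its first term equals $(A_i-\beta(\chi'+\chi_i))/\omega$. For $\alpha<\infty$, as a function of $(\ell',\ell_i,\xi_i)$, the cost $\Xi_i$ converges pointwise to $\Gamma-\xi$, where

$$\Gamma(\ell',\ell)=\frac1{2\varepsilon}\Big(|b'-b|^2+\frac{1+\rho}4(\tau'-\tau)^2\Big).$$

The next two propositions give matching bounds on the transport cost. We write $\gamma_E$ for Euler's constant.

**Proposition 6.** *If $\alpha<\infty$ and $g(\ell',\ell)$ is bounded and measurable, then*

$$\limsup\mathbb E\max_i\big(g(\ell',\ell_i)-\Xi_i\big)\le\gamma_E+\int\log\Big(\int e^{g-\Gamma}d\lambda\Big)d\lambda'.$$

**Proposition 7.** *Let $q$ be the density of a coupling of $\lambda'$ and $\lambda$. Suppose that $q$ is positive and constant on the cells of a finite product partition. Then there is a random index $I$ such that*

*(a) $\ell_I\sim\lambda$ and $\mathbb P(|\xi_I|>x)\le2e^{-cx}$;*

*(b) $(\ell',\ell_I,\xi_I)$ converges in total variation to $(\ell',\ell,-\log(qE))$, where $(\ell',\ell)$ has density $q$ and $E$ is an independent standard exponential variable;*

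*(c) $\mathbb EW^k(Q)\le\mathbb E|Y-y_I|+o(\omega)$.*

### The Entropic Limit

*Proof of Theorem 3.* It suffices to show, for fixed $k$ and $Q$, that

$$D\,(W^k(Q)-W^k(\delta_0))\to J^k(Q)\quad\text{in }L^1.\tag{12}$$

Indeed, Lemma 5 then shows that $(J^k)$ is uniformly Cauchy, that its limit $J$ is Lipschitz for $d$, and that $D(W(Q)-W(\delta_0))\to J(Q)$ in $L^1$. A finite net of $\mathcal P$ and Lemma 5 give uniformity in $Q$.

**Step 1: The expected cost.** Let $\mathcal E(Q)$ be the minimum in (F1) for the cost $\Gamma$. We claim that

$$\big(\mathbb EW^k(Q)-2\beta\,\mathbb E\chi\big)/\omega\to\mathcal E(Q)-\gamma_E.\tag{13}$$

The left side equals $\mathbb E\,\Xi_{I^*}$, where $I^*$ is the index chosen by an optimal plan. Since $\ell_{I^*}\sim\lambda$, Proposition 6 gives, for bounded $g=g(\ell)$,

$$\liminf\mathbb E\,\Xi_{I^*}\ge\int g\,d\lambda-\int\log\Big(\int e^{g-\Gamma}d\lambda\Big)d\lambda'-\gamma_E.$$

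Apply this to the potential $g$ of (F1), clipped to $[-j,j]$. The inner integral is then at most $e^{-g'}+e^{-j}$. Letting $j\to\infty$ proves the lower bound in (13).

For the upper bound, take $I$ from Proposition 7. The first term of (11) is bounded in $L^2$ by (a). The second is at most $CB_I$ on $\mathcal A$, and at most $\sqrt{B_I}/\omega\le C\sqrt{nB_I}$ elsewhere. Hence $\Xi_I$ is bounded in $L^2$, and (b) gives

$$\mathbb E\,\Xi_I\to\iint q\,(\Gamma+\log q)\,d\lambda\,d\lambda'-\gamma_E.$$

Now average the optimal density of (F1) over increasingly fine finite product partitions, and mix it with a vanishing multiple of the constant density. The resulting densities $q$ are admissible and converge in $L^1$. Their relative entropy does not exceed that of the optimal density. Their costs converge, because the marginals are fixed and $\Gamma$ is bounded by a sum of integrable functions of $\ell'$ and of $\ell$. Together with (c), this proves (13).

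**Step 2: The case $\alpha>0$.** The cost $\Gamma$ is the sum of a function of $(b',b)$ and a function of $(\tau',\tau)$, and these pairs are independent under $\lambda'\otimes\lambda$. The relative entropy of a coupling is at least the sum of the relative entropies of the two pairs, with equality for a density $q_1(b',b)q_2(\tau',\tau)$. Hence

$$\mathcal E(Q)=\mathrm{OT}_\varepsilon(\mu_Q^k,\mu_*^k)/\varepsilon+\text{a constant independent of }Q.$$

Since $D\omega\to\varepsilon$, the expectations in (12) converge. Replacing $y_i$ by $\tilde y_i$ changes $W^k$ by at most $|y_i-\tilde y_i|/N$. The Efron–Stein inequality gives $\mathrm{Var}(DW^k)\le CM^2/N\to0$, which proves (12).

**Step 3: The case $\alpha=0$.** Here $\Gamma=0$, so $\mathbb E\,\Xi_{I^*}\to-\gamma_E$. Proposition 6 yields

$$\limsup\mathbb E\,g(\ell',\ell_{I^*})\le\int\log\Big(\int e^g\,d\lambda\Big)d\lambda'.$$

Replace $g$ by $\pm tg$, divide by $t$, and let $t\downarrow0$. This gives

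$$\mathbb E\,g(\ell',\ell_{I^*})\to\iint g\,d\lambda\,d\lambda'.\tag{14}$$

By truncation, (14) also holds for $g=\langle s',b\rangle$.

Gaussian concentration gives $\max_i\big||Y-y_i|-\sqrt{2M}\big|=O_{\mathbb P}(\sqrt{\log N})$. Thus $D/|v|\to1$ in probability under any plan. For $\Delta$ supported on the first $k$ coordinates, the right side of (8) is therefore $\langle v,\Delta\rangle+|\Delta|^2/2+o_{L^1}(1)$.

Let $X_M$ be the left side of (12). First take an optimal plan for $\delta_0$, and let $\Delta$ be an independent truncated clean image drawn from $Q$. Averaging given the data shows that $X_M\le J^k(Q)+o_{L^1}(1)$. Next take an optimal plan for $Q$, and let $\Delta=-s'$. By (14),

$$\mathbb EX_M\ge\tfrac12\mathbb E|s'|^2-\mathbb E\langle s',b_{I^*}\rangle-o(1)=J^k(Q)-o(1).$$

The two bounds imply (12). ∎

### Recovery Above the Threshold

*Proof of Theorem 1(i).* Put $D_*=2\beta\,\mathbb E\chi\sim h\sqrt M$ and $d_k(Q)=W_1(\mu_Q^k,\mu_*^k)\le2R$. By (9) and (11), every plan satisfies

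$$|Y-y_I|\ge\sqrt{\beta^2(\chi'+\chi_I)^2+|b'-b_I|^2}-\omega\sum_i(\xi_i)_+\frac{\chi'+\chi_i}{\sqrt n}.$$

The sum does not depend on $Q$, and its mean is at most 2 by (10). Apply Jensen's inequality to the square root, conditionally on the data. The average of the $\chi_i$ is $\mathbb E\chi+O_{L^2}(N^{-1/2})$, and the $W_1$ distance from the empirical law of the $b_i$ to $\mu_*^k$ tends to zero in $L^2$. Since $D\omega\to0$, we obtain, uniformly in $Q$,

$$D(W^k(Q)-D_*)\ge D\Big(\sqrt{D_*^2+d_k(Q)^2}-D_*\Big)-o_{L^1}(1)\ge\frac{d_k(Q)^2}{3+2R}-o_{L^1}(1).\tag{15}$$

Now let $Q=Q_*$ and take $I$ from Proposition 7. By (9),

$$|Y-y_I|\le A_I+\min\big(B_I/A_I,\sqrt{B_I}\big),$$

and $\mathbb EA_I=D_*+O(\omega)$ by (a). On $\mathcal A$, $D$ times the minimum is at most $C(B_I+\sqrt{B_I})$, with $C$ independent of $q$. The complement of $\mathcal A$ contributes $o(1)$. Since $\lambda'=\lambda$, choosing $q$ to approximate the diagonal coupling makes $\limsup\mathbb EB_I$ arbitrarily small. Thus $\limsup D(\mathbb EW^k(Q_*)-D_*)\le0$, and (15) gives $D(W^k(Q_*)-D_*)\to0$ in $L^1$.

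Combining this with (15), Lemma 5, and the definition of $\hat x$ gives

$$d_k(Q_{\hat x})^2\le2(3+2R)K_M\eta_k+o_{\mathbb P}(1).$$

As $d_j\le d_k$ for $j\le k$ and $\eta_k\to0$, each $d_j(Q_{\hat x})$ tends to zero in probability. The functions $d_j$ are continuous on the compact space $\mathcal P$. Their only common zero is $Q_*$, because Gaussian convolution is injective. Hence $d(Q_{\hat x},Q_*)\to0$ in probability.

It remains to treat $N>M^M$. For $N=M^M$, we have $D=1$ and $D_*\to0$, so the argument above gives $\mathbb EW(Q_*)\to0$. An empirical measure is the average of those of its subsamples, so $\mathbb EW(Q_*)$ is nonincreasing in $N$ by convexity. The triangle inequality gives $d_j(Q_{\hat x})\le2W(Q_*)+o(1)$, and we conclude as before. ∎

### Bounds on the Transport Cost

*Proof of Proposition 6.* Condition on $\ell'$. The variables $V_i=g(\ell',\ell_i)-\Xi_i$ are independent and identically distributed. In (11), the second term is nonnegative, and the coefficient of $-\xi_i$ is bounded below by a positive constant for large $M$. Thus $V_i>x$ forces $\xi_i\ge-C_x$. By (10) and dominated convergence,

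$$N\,\mathbb P(V_1>x\,|\,\ell')\to e^{-x}\int e^{g-\Gamma}d\lambda.$$

Hence $\max_iV_i$ converges conditionally in law to a Gumbel variable with mean $\gamma_E+\log\int e^{g-\Gamma}d\lambda$.

The positive part of $\max_iV_i$ is at most $\|g\|_\infty+\max_i(\xi_i)_+(\chi'+\chi_i)/\sqrt n$. This is bounded in $L^2$, without conditioning, because $N\,\mathbb E(\xi_1)_+^2\le2$. Uniform integrability of the positive part and Fatou's lemma for the negative part finish the proof. ∎

*Proof of Proposition 7.*

**Step 1: An exponential race.** Put $\bar q(\ell')=N^{-1}\sum_jq(\ell',\ell_j)$. If $\sup|\bar q-1|\le\frac12\min q$, which has probability tending to one, set

$$w_i=\big(q(\ell',\ell_i)+1-\bar q(\ell')\big)/N.$$

Otherwise set $w_i=1/N$. In both cases,

$$\sum_iw_i=1,\qquad\int w_i\,d\lambda'=\frac1N,\qquad\frac cN\le w_i\le\frac CN.$$

Let $e(\xi)=-\log(1-T(t_*+\xi/\kappa))$. The variables $e_i=e(\xi_i)$ are independent standard exponentials, independent of all labels. Define

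$$I=\arg\min_i\,e_i/w_i.$$

Given the labels, $I=i$ has probability $w_i$, and $e_I/w_I$ is standard exponential. In particular, $\ell_I\sim\lambda$.

By (10), $\mathbb P(\xi_I>x)\le e^{-x}$. Since $f_n$ decreases on $[0,1]$, we have $Ne(-x)\ge\min(x,N/2)$. This is at least $cx$ for $0\le x\le2\kappa$, which covers the range of $|\xi_I|$. Hence

$$\mathbb P(\xi_I<-x)\le\mathbb P\big(e_I/w_I\ge cNe(-x)\big)\le e^{-c'x},$$

which proves (a).

With respect to $\lambda'\otimes\lambda\otimes d\xi$, the triple in (b) has density

$$\psi(\xi)\,\mathbb E\big[e^{-e(\xi)(1-w_1)/w_1}\,\big|\,\ell',\ \ell_1=\ell\big].$$

By (10), $Ne(\xi)\to e^{-\xi}$, while $Nw_1\to q$ in probability. The density thus tends to $e^{-\xi}\exp(-e^{-\xi}/q)$, and Scheffé's lemma gives (b).

**Step 2: Each data image receives nearly equal mass.** Let $P_i=\mathbb P(I=i\,|\,\text{data})$, where the data include their labels. Condition on the data labels throughout this step. Then $\mathbb EP_1=1/N$.

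Run the race for a second, independent simulated image, and mark its variables with tildes. Then $\mathbb EP_1^2=\mathbb P(I=\tilde I=1)$. Let $\mathcal G$ be generated by $\theta_1$ and the labels and directions of the two simulated images. We have

$$\mathbb P(I=1|\mathcal G)=e^{-e_1(1-w_1)/w_1}\le e^{-cNe_1},\tag{16}$$

and the pairs $(w_1,e_1)$ and $(\tilde w_1,\tilde e_1)$ are independent. Put $u=\Lambda/N$, and define $t_+$ by $T(t_+)=e^{-\Lambda}/N$. We split $\mathbb EP_1^2$ into three parts.

- The event $\max(e_1,\tilde e_1)>u$ contributes at most $CN^{-2}e^{-c\Lambda}$, since (16) gives $\mathbb P(I=\tilde I=1|\mathcal G)\le e^{-cN(e_1+\tilde e_1)/2}$.
- The event $\{e_1\le u,\ \langle\theta',\tilde\theta'\rangle>t_+\}$ has probability at most $N^{-2}\Lambda e^{-\Lambda}$.
- The remaining event has probability at most $u^2$. On it, an index $i\ne1$ can beat index 1 in both races only if $e_i,\tilde e_i\le Cu$. This requires $t_i,\tilde t_i\ge t_-$, where $T(t_-)=Cu$. The component of $\theta_i$ along $\theta'+\tilde\theta'$ is then at least $t_0=t_-\sqrt{2/(1+t_+)}$. The directions $\theta_i$ are independent given $\mathcal G$, so

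$$\mathbb P(I=\tilde I=1|\mathcal G)\le\mathbb P(I=1|\mathcal G)\,\mathbb P(\tilde I=1|\mathcal G)+NT(t_0).$$

The product on the right has expectation $N^{-2}$. Therefore

$$N^2\,\mathrm{Var}\,P_1\le Ce^{-c\Lambda}+\Lambda^2NT(t_0).$$

If $t_0\ge1$, the last term vanishes. Otherwise, note that $t_0^2-t_-^2\ge t_-^2(1-t_+^2)/4$. By (F3),

$$\frac{T(t_0)}{T(t_-)}\le C\Big(\frac{1-t_0^2}{1-t_-^2}\Big)^{(n-1)/2}\le C\exp\Big(-c\,nt_-^2\,\frac{1-t_+^2}{1-t_-^2}\Big).$$

Since $T(t_-)\le N^{-1/2}$ for large $M$, (F3) gives $nt_-^2\ge c\Lambda$. It also gives

$$\Big(\frac{1-t_+^2}{1-t_-^2}\Big)^{(n-1)/2}\ge c\,\frac{T(t_+)}{T(t_-)}\ge\frac{c\,e^{-\Lambda}}\Lambda,$$

so $(1-t_+^2)/(1-t_-^2)\ge c$, because $\Lambda\le M$. Hence $NT(t_0)\le C\Lambda e^{-c\Lambda}$ and $N^2\,\mathrm{Var}\,P_1\le Ce^{-c\Lambda}$. The same bound holds for every index and all values of the data labels.

**Step 3: Correcting the marginal.** By Step 2, $\delta=\frac12\sum_i|P_i-1/N|$ satisfies $\mathbb E\delta\le Ce^{-c\Lambda}$. Given the data, couple $I$ with a uniform index $I^\circ$ so that they differ with probability $\delta$. Then $(Y,y_{I^\circ})$ is a transport plan.

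The $L^2$ norm of $|Y-y_{I^\circ}|-|Y-y_I|$ is at most $C\sqrt M$ by the triangle inequality. It is also at most $C\sqrt{\log N}$, by Gaussian concentration of the $N$ distances given $Y$. By Cauchy–Schwarz, the correction costs at most $C\sqrt\Lambda\,e^{-c\Lambda}=o(\omega)$. This proves (c). ∎
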